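# Quadratic Termination, Optimal Complexity and Superlinear Convergence of a Conjugate Gradient Method Without Line Search for Functions with Lipschitz Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract:** Conjugate gradient methods with the Sun–Zhang step-length formula converge without line search, but they lose finite termination on quadratics. We give a method that keeps it. The method uses the usual two-term recurrence with restarts, one gradient per iteration and no function values. It applies to functions bounded below, given an upper bound $L$ and a Lipschitz constant $\rho$ for the Hessian. Every step decreases the objective and the gradients tend to zero. A running average of the iterates is $\epsilon$-stationary within $O(\epsilon^{-7/4})$ iterations, which is the optimal dimension-free order. On a strictly convex quadratic in $n$ variables, with $\rho=0$, the method is at most one iteration behind conjugate gradients with exact line search, and it stops within $n+1$ iterations. If the iterates approach a minimizer with positive definite Hessian, they converge with order $3/2$ over cycles of at most $n+1$ iterations.

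**Key words:** Unconstrained optimization; conjugate gradient method; line search; quadratic termination; global convergence; complexity

## 1 Introduction

Conjugate gradient methods need only a few vectors of storage, which makes them a standard tool for large problems of the form
$$\min_{x\in\mathbb R^n} f(x).$$
With $g_k=\nabla f(x_k)$, they generate
$$x_{k+1}=x_k+s_k,\qquad s_k=\alpha_kd_k,\qquad d_k=-g_k+\beta_kd_{k-1}.\tag{1}$$
Fletcher and Reeves (FR) [1] take $\beta_k=\|g_k\|^2/\|g_{k-1}\|^2$. With exact line search, their method has three classical properties.

- On a strictly convex quadratic it minimizes $f$ over Krylov subspaces and stops within $n$ steps [2].
- It converges globally [3]. Al-Baali [4] extended this to the strong Wolfe search.
- With restarts it is locally $n$-step quadratically convergent [5].

To avoid the cost of the search, Sun and Zhang [6] proposed the formula
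$$\alpha_k=-\delta\,\frac{g_k^Td_k}{d_k^TQ_kd_k},\tag{2}$$
where the matrices $Q_k$ are bounded and all eigenvalues of $Q_k/\delta$ uniformly exceed the Lipschitz constant of the gradient. Du and Chen [9] combined (2) with the modified FR direction of [8], a descent version of the spectral method of [7]. They proved $\liminf\|g_k\|=0$ and ended by discussing the choice of $Q_k$. Their theorem recovers only the second property. In fact, no admissible choice of $Q_k$ based on local information can recover the first (Section 4).

Quadratic termination without exact line search is known for other recurrences. Dixon [10] and Nazareth [11] carry additional vectors, the symmetric rank-one (SR1) method [12] stores a matrix, and Ansari-Önnestam and Forsgren [13] use a quasi-Newton matrix built from two auxiliary vectors. The two-term method of Goujaud, Taylor and Dieuleveut [14] terminates on quadratics, but it needs function values and the optimal value. The gradient step of [15] gives termination in two dimensions. The hybrid method of Karimi and Vavasis [16] is optimal on quadratic and on convex functions, at the price of function values and extra gradients.

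For nonconvex functions with Lipschitz Hessian, the complexity $O(\epsilon^{-7/4})$ was obtained up to a logarithm in [17], and by a Newton-CG method with line search in [18]. Li and Lin [19] and Marumo and Takeda [20] attain it without the logarithm, by restarted momentum methods that have no quadratic termination. This order cannot be improved by first-order methods in high dimension [21, 22].

We show that one method of the form (1), with no line search, has all these kinds of convergence. Suppose that $f$ is bounded below, that $\nabla^2f\preceq LI$, and that $\nabla^2 f$ is $\rho$-Lipschitz, with $L$ and $\rho$ known. For $\rho=0$, after two starting steps, the method reads
$$\omega_k=-g_k^Ts_{k-1},\qquad \beta_k=\frac{\omega_k}{\omega_{k-1}},\qquad \frac1{\alpha_k}=L-\frac{\|g_k\|^2}{\omega_k}-\frac{\beta_k}{\alpha_{k-1}}.$$
Thus $\|g_k\|^2$ in the FR formula is replaced by $\omega_k$, the quantity that an exact line search would set to zero. The step is (2) with $\delta=1$ and with $Q_k$ a rank-two modification of a multiple of the identity. We prove the following.

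1. On strictly convex quadratics, with $\rho=0$, the method is at most one iteration behind conjugate gradients with exact line search (Theorem 6).
2. In general it decreases $f$ at every step and $g_k\to0$. An average of the iterates is $\epsilon$-stationary within $O(\epsilon^{-7/4})$ iterations (Theorem 7).
3. If $f$ is $\mu$-strongly convex and $\rho^2(f(x_0)-\inf f)/\mu^3$ is below an absolute constant, the iteration count is of order $\sqrt{L/\mu}$ times a logarithm (Theorem 8).
4. At a limit point with positive definite Hessian, the convergence has order $3/2$ over cycles of at most $n+1$ iterations (Theorem 9).

To our knowledge, no earlier method of the form (1) that uses one gradient per iteration and no function values has been shown to satisfy 1 or 4.

Several ideas are borrowed. Keeping a quasi-Newton matrix above the Hessian by a correction at each step comes from Rodomanov and Nesterov [23]. Wang, Fadili and Ochs [24] use such a correction with SR1 and cubic regularization [25]. Averaging the iterates and restarting according to the distance travelled come from [19, 20]. The new point is that the SR1 matrix can be compressed at every step onto the current direction, without losing either the upper bound on the Hessian or finite termination.

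Section 2 contains the algorithm and five lemmas, Section 3 the theorems, and Section 4 a discussion of the hypotheses.

## 2 Algorithm and lemmas

The following assumption is in force throughout.

**Assumption**

(i) $f$ is twice continuously differentiable and $\Delta=f(x_0)-\inf f<\infty$.

(ii) Constants $L>0$ and $\rho\ge0$ are known such that, for all $x,y\in\mathbb R^n$,
$$\nabla^2f(x)\preceq LI,\qquad \|\nabla^2f(x)-\nabla^2f(y)\|\le\rho\|x-y\|.$$

For every iteration $k$ put
$$\pi_k=-g_k^Ts_k,\qquad \omega_{k+1}=-g_{k+1}^Ts_k.$$
The iterations are grouped into *cycles*, and the first iteration of a cycle is a *restart*. Let $\ell_k$ be the sum of $\|s_j\|$ over the iterations $j\le k$ of the current cycle.

**Step 0.** Choose $x_0$ and set $k=0$, $G=+\infty$. Iteration $0$ is a restart.

**Step 1.** If $g_k=0$, stop.

**Step 2.** If $k$ is a restart, set $G:=\min\{G,\|g_k\|\}$ and
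$$d_k=-g_k,\qquad L_k=L+\lambda_k,\qquad \alpha_k=1/L_k,$$
where $\lambda_k\ge0$ solves $\lambda_k(L+\lambda_k)=\rho\|g_k\|$. Thus $\lambda_k=\rho\|s_k\|$.

**Step 3.** If $k$ is not a restart, define $d_k$ by (1), with
$$L_k=L_{k-1}+\lambda_k,\qquad q_k=\frac1{1+\lambda_k\alpha_{k-1}\omega_{k-1}T_{k-1}},\qquad \beta_k=q_k\frac{\omega_k}{\omega_{k-1}},\tag{3}$$
$$\alpha_k^{-1}=L_k-\frac{\|g_k\|^2}{\omega_k}-\frac{\beta_k}{\alpha_{k-1}},\qquad T_k=\frac1{\omega_k}+q_k^2T_{k-1}.\tag{4}$$
If $k-1$ was a restart, take instead $q_k=\beta_k=0$ and $T_k=1/\omega_k$. In both cases $\lambda_k\ge0$ is determined by
$$\alpha_k>0,\qquad \lambda_k=\rho\,(\|s_{k-1}\|+\|s_k\|).\tag{5}$$
Put $\gamma_k=\sqrt{L/T_k}$.

**Step 4.** Set $x_{k+1}=x_k+\alpha_kd_k$ and evaluate $g_{k+1}$. Iteration $k+1$ is a restart if one of the following holds:

- (a) $\rho\ell_k\ge L$;
- (b) $k$ is not a restart and $\rho\ell_k^2\ge\gamma_k$;
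- (c) the cycle has had at least $n+1$ iterations and $\|g_{k+1}\|\le G/2$.

Increase $k$ by one and return to Step 1.

Condition (5) is a scalar algebraic equation in $\lambda_k$. Its coefficients are inner products of $g_k$ and $d_{k-1}$ and stored scalars, so solving it requires no evaluation of $f$ or $\nabla f$.

An iteration is called *inner* if it is not a restart and none of (a)–(c) holds for it. Summing the $\lambda_j$ over a cycle and using test (a) gives
$$L\le L_k\le L+2\rho\ell_k,\qquad L_k\le3L+\rho\|s_k\|.\tag{6}$$

The following matrices are used only in the analysis. Let $A_k=\int_0^1\nabla^2f(x_k+ts_k)\,dt$, so that $A_ks_k=g_{k+1}-g_k$. At a restart let $Q_k=M_k=L_kI$. Otherwise let
$$u_k=\frac{d_k}{\omega_k},\qquad Q_k=M_{k-1}+\lambda_kI-\frac{g_kg_k^T}{\omega_k},\qquad M_k=L_kI-\frac{u_ku_k^T}{T_k}.$$

**Lemma 1** Suppose that $k$ is not a restart, that the earlier iterations are well defined, and that $\omega_1,\dots,\omega_k>0$. For any value $\lambda_k\ge0$, the quantities in (3) and (4) satisfy
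$$-g_k^Td_k=\|g_k\|^2+\frac{\beta_k\omega_k}{\alpha_{k-1}}=(L_k-\alpha_k^{-1})\,\omega_k,\tag{7}$$
$$L_kT_k-\|u_k\|^2=\frac{\alpha_k^{-1}}{\omega_k},\tag{8}$$
$$Q_kd_k=-\alpha_k^{-1}g_k,\qquad Q_k\preceq M_k.\tag{9}$$

**Proof.** Equation (7) follows from $g_k^Td_{k-1}=-\omega_k/\alpha_{k-1}$ and (4). If $k-1$ is a restart, then $u_k=-g_k/\omega_k$ and $Q_k=M_k=L_kI-g_kg_k^T/\omega_k$, so (8) and (9) are immediate.

Otherwise we use induction. Drop the index $k$, mark the index $k-1$ by a prime, and let $D=1/(\alpha'\omega')$. Then
$$u=qu'-g/\omega,\qquad g^Tu'=-\omega D,\qquad q\omega D=\beta/\alpha'.$$
By (8) for $k-1$ and the definition of $q$,
$$L_kT'-\|u'\|^2=D+\lambda T'=D/q.$$
Since $\|u\|^2=q^2\|u'\|^2+2qD+\|g\|^2/\omega^2$, we obtain
$$L_kT-\|u\|^2=\frac{L_k}{\omega}-qD-\frac{\|g\|^2}{\omega^2}=\frac{\alpha^{-1}}{\omega},$$
which is (8).

Next, $u^Tu'=q\|u'\|^2+D=qL_kT'$, and $g^Tu=\alpha^{-1}-L_k$ by (7). As $Q=L_kI-gg^T/\omega-u'u'^T/T'$, it follows that
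$$Qu=L_ku+(L_k-\alpha^{-1})\frac g\omega-qL_ku'=-\alpha^{-1}\frac g\omega .$$
Finally, for any vector $v$ the Cauchy–Schwarz inequality gives
$$(v^Tu)^2\le\Big(q^2T'+\frac1\omega\Big)\Big(\frac{(v^Tu')^2}{T'}+\frac{(v^Tg)^2}{\omega}\Big).$$
The first factor is $T$, so $Q\preceq M$. ∎

Relations (9) also hold at restarts. Once $\alpha_k>0$ is known, we have $\alpha_k\ge1/L_k$, and Lemma 1 gives
$$Q_ks_k=-g_k,\qquad \pi_k\ge\alpha_k\|g_k\|^2\ge\|g_k\|^2/L_k\tag{10}$$
for every $k$. If $k$ is not a restart, it also gives
$$\pi_k+\omega_k=L_k\alpha_k\omega_k,\qquad \|u_k\|^2\le L_kT_k.\tag{11}$$

**Lemma 2** The algorithm is well defined, and every iteration satisfies
$$A_k\preceq Q_k-\tfrac12\lambda_kI,\qquad \omega_{k+1}\ge\tfrac12\rho\|s_k\|^3,\tag{12}$$
$$f(x_k)-f(x_{k+1})\ge\tfrac12\pi_k+\tfrac13\omega_{k+1}>0.\tag{13}$$
If $g_{k+1}\ne0$, then $\omega_{k+1}>0$ and
$$A_k\preceq M_k-\frac{g_{k+1}g_{k+1}^T}{\omega_{k+1}}.\tag{14}$$

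**Proof.** We use induction on $k$. A restart is well defined, and the first inequality of (12) follows from $A_k\preceq LI$. Suppose that $k$ is not a restart. By (14) for $k-1$,
$$A_{k-1}\preceq Q_k-\lambda_kI.\tag{15}$$

We first show that (5) has a unique solution. Let $\rho>0$. As $\lambda_k$ increases from $0$, $\beta_k$ does not increase and $\alpha_k^{-1}$ increases strictly to $+\infty$. Moreover,
$$\|d_k\|^2=\|g_k\|^2+2\beta_k\omega_k/\alpha_{k-1}+\beta_k^2\|d_{k-1}\|^2$$
does not increase and is at least $\|g_k\|^2$. Hence $\|s_k\|$ is continuous and decreasing on the interval where $\alpha_k^{-1}>0$. Either this interval contains $0$, or $\|s_k\|\to\infty$ at its left end. In both cases (5) has exactly one solution.

Let $\rho=0$, so that $\lambda_k=0$. Then $f$ is a quadratic bounded below. Its Hessian $A$ is positive semidefinite, and all its gradients lie in the range of $A$. The vector $u_k$ is a combination of gradients, and it is nonzero by (7). By (15), (9) and (8),
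$$0<u_k^TAu_k\le u_k^TM_ku_k=\frac{\|u_k\|^2\alpha_k^{-1}}{\omega_kT_k}.$$
Thus $\alpha_k>0$.

The Lipschitz condition gives
$$\|A_k-A_{k-1}\|\le\rho\int_0^1\|(1-t)s_{k-1}+ts_k\|\,dt\le\lambda_k/2.$$
Together with (15), this proves the first inequality of (12).

For an iteration of either kind, let $P=Q_k-A_k\succeq\frac12\lambda_kI$. By (10), $Ps_k=-g_{k+1}$. Hence $\omega_{k+1}=s_k^TPs_k\ge\frac12\rho\|s_k\|^3$. Also $(v^Tg_{k+1})^2\le\omega_{k+1}\,v^TPv$ for all $v$. If $g_{k+1}\neq0$, this shows that $\omega_{k+1}>0$ and, since $Q_k\preceq M_k$, that (14) holds.

Finally, the error bound for the trapezoidal rule is
$$\big|f(y)-f(x)-\tfrac12(\nabla f(x)+\nabla f(y))^T(y-x)\big|\le\tfrac{\rho}{12}\|y-x\|^3.\tag{16}$$
It gives
$$f(x_k)-f(x_{k+1})+\tfrac\rho{12}\|s_k\|^3\ge\tfrac12(\pi_k+\omega_{k+1}),\tag{17}$$
and (13) follows from (12). ∎

We now define the averaged point $z_k$ and a computable bound $\epsilon_k$ for its gradient. At a restart let $z_k=x_k$ and $\epsilon_k=\|g_k\|$. Otherwise let
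$$S_k=\frac1{\omega_k}+q_kS_{k-1},\qquad z_k=z_{k-1}+\frac{x_k-z_{k-1}}{\omega_kS_k},\qquad \epsilon_k=\sqrt{L_k/T_k}+\tfrac12\rho\ell_k^2,$$
with $S_k=1/\omega_k$ just after a restart. These quantities do not affect the iterates.

Number the iterations of a cycle $0,1,2,\dots$. For fixed $k\ge1$, put $v_i=q_{i+1}\cdots q_k/\omega_i$ for $1\le i\le k$. Unrolling the recurrences and using $0\le q_j\le1$ gives
$$S_k=\sum_{i=1}^kv_i\ge T_k,\qquad S_kz_k=\sum_{i=1}^kv_ix_i,\qquad u_k=-\sum_{i=1}^kv_ig_i.\tag{18}$$

**Lemma 3** Let iteration $k$ belong to the cycle that starts at $x_{k_0}$. Then $\|\nabla f(z_k)\|\le\epsilon_k$ and
$$\rho\ell_k^3\le60\,\big(f(x_{k_0})-f(x_{k+1})\big).\tag{19}$$

**Proof.** Renumber so that $k_0=0$. The case $k=0$ follows from (12) and (13), so let $k\ge1$.

Expand each $g_i$ about $z_k$. The linear terms cancel in the weighted mean, and $\|x_i-z_k\|\le\ell_k$. By (18) and (11),
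$$\|\nabla f(z_k)\|\le\|u_k\|/S_k+\tfrac12\rho\ell_k^2\le\epsilon_k .$$

For $1\le j<k$, (11) and $L_j\ge L$ give
$$\|s_j\|=\alpha_j\omega_j\|u_j\|\le(\pi_j+\omega_j)/\gamma_j.$$
Test (b) fails at $j$, so
$$\rho(\ell_j^3-\ell_{j-1}^3)\le3\rho\ell_j^2\|s_j\|\le3(\pi_j+\omega_j).$$
Since $\rho\ell_0^3\le2\omega_1$, we get $\rho\ell_{k-1}^3\le5\sum_{j<k}(\pi_j+\omega_{j+1})$. Therefore
$$\rho\ell_k^3\le4\rho\ell_{k-1}^3+4\rho\|s_k\|^3\le20\sum_{j\le k}(\pi_j+\omega_{j+1}),$$
and (13) completes the proof. ∎

The next lemma is the source of acceleration. The decrease of $f$ bounds $\sum\omega_k$, while a lower bound on $\gamma_k$ bounds $\sum1/\omega_k$.

**Lemma 4** Let $W$ be a finite set of consecutive iterations that meets $m$ cycles and decreases $f$ by at most $H$ in total. Suppose that $\gamma_k\ge\eta>0$ for every inner $k\in W$. Put $X=\rho^{1/2}H\eta^{-3/2}$. Then
$$|W|\le2+2m+\frac{\sqrt{3LH}}{\eta}\sqrt{m+36X}.$$

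**Proof.** By (13),
$$\sum_{k\in W}(\pi_k+\omega_{k+1})\le3H.\tag{20}$$
Remove the two smallest elements of $W$, and let $J$ be the set of inner iterations that remain. Then $|W|\le2+2m+|J|$. Let $J'$ consist of those $k\in J$ for which $k-1$ is not a restart. For such $k$, the iteration $k-1$ is inner and belongs to $W$.

For $k\in J\setminus J'$ we have $1/\omega_k=T_k$. For $k\in J'$,
$$1/\omega_k=T_k-T_{k-1}+(1-q_k^2)T_{k-1}.$$
All these values of $T$ are at most $L/\eta^2$. Telescoping within each cycle gives
$$\sum_{k\in J}\frac1{\omega_k}\le\frac L{\eta^2}\Big(m+2\sum_{k\in J'}(1-q_k)\Big).$$

We claim that $\sum_{k\in J'}(1-q_k)\le18X$. If $\rho=0$, the sum is zero. Otherwise let $r=\sqrt{\eta/\rho}$. By (12) and (20), at most $6X$ steps in $W$ are longer than $r$. So the indices with $\max\{\|s_{k-1}\|,\|s_k\|\}>r$ contribute at most $12X$.

For every other $k\in J'$ we have $\lambda_k\le2\rho r$, and (3) and (11) give
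$$1-q_k\le\lambda_k\alpha_{k-1}\omega_{k-1}T_{k-1}\le\frac{2\rho r}{\eta^2}(\pi_{k-1}+\omega_{k-1}).$$
By (20), these indices contribute at most $6\rho rH/\eta^2=6X$. This proves the claim.

The Cauchy–Schwarz inequality now yields
$$|J|^2\le\sum_{k\in J}\omega_k\sum_{k\in J}\frac1{\omega_k}\le\frac{3LH}{\eta^2}(m+36X).\qquad∎$$

With exact line search on a quadratic, $g_{k+1}$ is orthogonal to $s_0,\dots,s_k$. Our method gives up only the last of these relations.

**Lemma 5** Number the iterations of a cycle $0,1,2,\dots$, and let $k$ be one of them. Suppose that $x_0,\dots,x_{k+1}$ lie in a convex set on which $\nabla^2f\succeq\mu I$ with $\mu>0$. Suppose also that $\|g_i\|\le\Gamma$ for $i\le k$, where $\rho\Gamma\le1$. Then $\|s_i\|\le\|g_i\|/\mu$ for $i\le k$, and
$$|g_{k+1}^Ts_j|\le C\rho\Gamma^3\qquad(0\le j<k),$$
where $C$ depends only on $k$, $L$ and $\mu$.

**Proof.** Implied constants depend only on $k,L,\mu$. We write $a\approx b$ for $a-b=O(\rho\Gamma^3)$.

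By (9) and (12), $M_i\succeq Q_i\succeq\mu I$. Hence (10) gives $\|s_i\|\le\|g_i\|/\mu$ and $1/L_i\le\alpha_i\le1/\mu$. It follows that $\lambda_i$, $L_i-L$ and $\|A_i-A_j\|$ are $O(\rho\Gamma)$. By symmetry of the $A_i$,
$$(g_{i+1}-g_i)^Ts_j\approx(g_{j+1}-g_j)^Ts_i\qquad(i,j\le k).\tag{21}$$

Write $s_i=-\alpha_ig_i+b_is_{i-1}$, with $b_0=0$ and $b_i=\alpha_i\beta_i/\alpha_{i-1}$. By (4), $\beta_i/\alpha_{i-1}\le L_i$, so $b_i=O(1)$. For $i\ge1$ put $e_i=\alpha_i\omega_i=O(\Gamma^2)$. By (8), $M_i$ has the eigenvalue $1/(e_iT_i)$, so $e_iT_i\le1/\mu$. Then (3) gives
$$b_{i+1}e_i=q_{i+1}e_{i+1},\qquad 1-q_{i+1}=O(\rho\Gamma)\qquad(1\le i<k).\tag{22}$$

We prove by induction on $p=1,\dots,k$ the two statements
$$(\mathrm I_p)\quad g_i^Ts_p\approx-Le_p\ \ (0\le i<p),\qquad\qquad(\mathrm{II}_p)\quad g_{p+1}^Ts_j\approx0\ \ (0\le j<p).$$
Statement $(\mathrm{II}_0)$ is empty. Since $g_0=-L_0s_0$ and $s_1=-\alpha_1g_1$, we have $g_0^Ts_1=-L_0e_1$. This gives $(\mathrm I_1)$.

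Assume $(\mathrm I_p)$ and $(\mathrm{II}_{p-1})$. By (21),
$$g_{p+1}^Ts_j\approx g_p^Ts_j+g_{j+1}^Ts_p-g_j^Ts_p .$$
For $j<p-1$ the right side is $\approx0$. For $j=p-1$, by (11), it is
$$\approx-\omega_p-\pi_p+Le_p=(L-L_p)e_p\approx0.$$
This proves $(\mathrm{II}_p)$.

Now assume $(\mathrm I_p)$ and $(\mathrm{II}_p)$, with $p<k$. From $g_i=(b_is_{i-1}-s_i)/\alpha_i$ we get
$$g_i^Tg_{p+1}\approx0\quad(i<p),\qquad g_p^Tg_{p+1}\approx\omega_{p+1}/\alpha_p .$$
For $i<p$, (22) then gives $g_i^Ts_{p+1}\approx-Lb_{p+1}e_p\approx-Le_{p+1}$. For $i=p$, we use $\pi_p=(L_p-\alpha_p^{-1})e_p$ and (22):
$$g_p^Ts_{p+1}\approx-\frac{e_{p+1}}{\alpha_p}-b_{p+1}\pi_p=-e_{p+1}\big(\alpha_p^{-1}+q_{p+1}(L_p-\alpha_p^{-1})\big)\approx-Le_{p+1}.$$
This proves $(\mathrm I_{p+1})$. Statement $(\mathrm{II}_k)$ is the required bound. ∎

## 3 Convergence analysis for the algorithm

We begin with quadratics. For a quadratic with Hessian $A\succ0$, let $\mathcal K_k=\operatorname{span}\{g_0,Ag_0,\dots,A^{k-1}g_0\}$. The $k$th iterate $x_k^{CG}$ of the FR method with exact line search minimizes $f$ over $x_0+\mathcal K_k$. If $A$ has $\nu$ distinct eigenvalues, then $x_\nu^{CG}$ is the minimizer of $f$ [12, Chapter 5].

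**Theorem 6** Let $f$ be a strictly convex quadratic whose Hessian $A\preceq LI$ has $\nu$ distinct eigenvalues, and run the algorithm with $\rho=0$. Then every iteration satisfies
$$f(x_{k+1}^{CG})\le f(x_{k+1})\le f(x_k^{CG}),$$
and the algorithm stops at the minimizer after at most $\nu+1\le n+1$ iterations.

**Proof.** Tests (a) and (b) never hold, so all executed iterations $k\le n$ lie in the first cycle. Consider such an iteration $k$. By (1), $s_j\in\mathcal K_{j+1}$ for $j\le k$, which gives the left inequality.

By Lemma 5, $g_{j+1}$ is orthogonal to $s_0,\dots,s_{j-1}$ for each $j\le k$. For $j<k$ we also have $g_{j+1}^Ts_j=-\omega_{j+1}\ne0$. Hence $s_0,\dots,s_{k-1}$ are linearly independent and form a basis of $\mathcal K_k$, and $g_{k+1}\perp\mathcal K_k$. Since $x_k^{CG}-x_k\in\mathcal K_k$, convexity gives
$$f(x_k^{CG})\ge f(x_{k+1})+g_{k+1}^T(x_k^{CG}-x_k-s_k)=f(x_{k+1})+\omega_{k+1}\ge f(x_{k+1}).$$
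In particular, if iteration $\nu$ is executed, then $x_{\nu+1}$ is the minimizer. ∎

The next theorem needs no convexity.

**Theorem 7** Suppose that the Assumption holds. Then $f(x_k)$ decreases strictly and $\sum_k\|g_k\|^2<\infty$. Thus the algorithm either stops at a stationary point or satisfies $\lim_{k\to\infty}\|g_k\|=0$.

Moreover, let $\epsilon>0$ with $\rho\epsilon\le L^2$. There is an index
$$k\le C\left(\frac{L^{1/2}\rho^{1/4}\Delta}{\epsilon^{7/4}}+\frac{\sqrt{L\Delta}}{\epsilon}\sqrt{\log\Big(2+\frac{\sqrt{L\Delta}}{\epsilon}\Big)}\right)$$
at which either $g_k=0$ or $\|\nabla f(z_k)\|\le\epsilon_k\le\epsilon$. Here $C$ is an absolute constant.

**Proof.** Strict decrease is (13), which also gives $\sum_k(\pi_k+\omega_{k+1})\le3\Delta$. By (12), $\rho\|s_k\|\le(6\rho^2\Delta)^{1/3}$, so $L_k$ is bounded by (6). Now (10) gives $\sum\|g_k\|^2<\infty$.

For the second part, suppose that the iterations $W=\{0,\dots,N-1\}$, $N\ge1$, are executed and that $\epsilon_k>\epsilon$ for all of them. By Lemma 3 it suffices to bound $N$. Put
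$$\eta=\epsilon/3,\qquad X=\rho^{1/2}\Delta\eta^{-3/2},\qquad Y=\sqrt{L\Delta}/\eta .$$
Since $\epsilon<\|g_0\|\le\sqrt{2L\Delta}$, we have $Y>2$ and $\|g_0\|/\epsilon\le Y$. Since $\rho\eta\le L^2$, we have $X\le Y^2$.

If $k\in W$ is not a restart and (a) fails, then $L_k\le3L$, and so
$$3\eta<\epsilon_k\le\sqrt3\,\gamma_k+\tfrac12\rho\ell_k^2\le3\max\{\gamma_k,\rho\ell_k^2\}.\tag{23}$$
In particular, $\gamma_k>\eta$ for every inner $k\in W$.

Let $W$ meet $m$ cycles, and consider the first $m-1$ of them. If one ends at $k$ by test (a), then $\rho\ell_k^2\ge L^2/\rho\ge\eta$. If it ends by (b) while (a) fails, then $\rho\ell_k^2>\eta$ by (23). In both cases, (19) shows that the cycle decreases $f$ by at least $\eta^{3/2}/(60\rho^{1/2})$. There are therefore at most $60X$ such cycles, and none if $\rho=0$.

Each cycle that ends by (c) at least halves $G$, and $G$ stays above $\epsilon$ during $W$. There are at most $\log_2Y$ such cycles. Hence
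$$m\le1+\log_2Y+60X.$$
Lemma 4 with $H=\Delta$, together with $X\le Y\sqrt X$, gives
$$N=O\big(Y\sqrt X+Y\sqrt{\log Y}\big).$$
Since $Y\sqrt X=L^{1/2}\rho^{1/4}\Delta\eta^{-7/4}$, this is the stated bound. ∎

The square-root dependence on the condition number also extends beyond quadratics, on a region that does not depend on $n$. The algorithm does not use $\mu$.

**Theorem 8** There are absolute constants $c,C>0$ with the following property. Suppose that the Assumption holds, that $\nabla^2f\succeq\mu I$ on $\mathbb R^n$ with $\mu>0$, and that $\rho^2\Delta\le c\mu^3$. Put $\kappa=L/\mu$. Then, for $0<\epsilon<\Delta$, we have $f(x_k)-\min f\le\epsilon$ for some
$$k\le C\sqrt\kappa\,\log(2\kappa\Delta/\epsilon).$$

**Proof.** Let $x^*$ be the minimizer and put $h_k=f(x_k)-f(x^*)$. By (19), $(\rho\ell_k)^3\le60c\mu^3$. Choose $c$ so small that this gives $\rho\ell_k\le\mu/360$, and so that $c\le1/36$. Then (a) never holds and $L_k\le3L$.

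The main step is to prove that
$$\gamma_k^2\ge\mu h_k/3\qquad\text{whenever $k$ is not a restart.}\tag{24}$$
Number the iterations of the cycle from $0$. With the weights of (18), put
$$\Phi_k=\sum_{i=1}^kv_i\Big(h_i-h_k+\tfrac12g_i^T(x_k-x_i)+\tfrac\rho{12}\sum_{j=i}^{k-1}\|s_j\|^3\Big).$$
Then $\Phi_1=0$ and
$$\Phi_{k+1}=q_{k+1}\Big(\Phi_k+S_k\big(h_k-h_{k+1}+\tfrac\rho{12}\|s_k\|^3\big)-\tfrac12u_k^Ts_k\Big).$$
By (8) and (11), $u_k^Ts_k=(\pi_k+\omega_k)T_k-1$. Using (17) and $S_k\ge T_k$, we obtain
$$\Phi_{k+1}\ge q_{k+1}\Big(\Phi_k-\tfrac12(\omega_kT_k-1)+\tfrac12\omega_{k+1}T_k\Big).$$
Since $\omega_{k+1}T_{k+1}-1=q_{k+1}^2\omega_{k+1}T_k$ and $q_{k+1}\le1$, induction gives $\Phi_k\ge\frac12(\omega_kT_k-1)\ge0$.

By (16), $h_i+\frac12g_i^T(x^*-x_i)\le\frac\rho{12}\|x_i-x^*\|^3$. Strong convexity gives $\|x_i-x^*\|^2\le2h_i/\mu$. From $\pi_j=s_j^TQ_js_j\ge\mu\|s_j\|^2$ and (13) we also have $\sum_{j\ge i}\|s_j\|^2\le2h_i/\mu$. Thus $\Phi_k\ge0$ implies
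$$S_kh_k\le\tfrac12\|u_k\|\,\|x_k-x^*\|+\tfrac\rho6\sum_{i=1}^kv_i(2h_i/\mu)^{3/2}.$$
The first term is at most $\frac12\sqrt{6\kappa S_kh_k}\le\frac12S_kh_k+\frac34\kappa$. Hence
$$S_kh_k\le\tfrac32\kappa+\rho\mu^{-3/2}\sum_{i=1}^kv_ih_i^{3/2}.$$

Let $B_k=\max_{1\le j\le k}S_jh_j$. We have $\sum_{i\le j}v_i\le S_j$ and $h_j^{3/2}-h_{j+1}^{3/2}\le3h_j(h_j^{1/2}-h_{j+1}^{1/2})$. Summation by parts therefore gives $\sum_iv_ih_i^{3/2}\le3B_k\sqrt\Delta$. Applying these bounds at every index up to $k$, we get
$$B_k\le\tfrac32\kappa+3\sqrt c\,B_k.$$
So $B_k\le3\kappa$, and (24) follows from $\gamma_k^2\ge L/S_k$.

Now consider only the iterations with $h_k>\epsilon$. If a cycle starts at $k_0$ and ends at $k$ by (b), then (24) and (19) give
$$h_k\le3\rho^2\ell_k^4/\mu\le180(\rho\ell_k/\mu)\,h_{k_0}\le h_{k_0}/2.$$
A cycle that ends by (c) at least halves $G$, and $2\mu\epsilon\le G^2\le2L\Delta$. So these iterations meet $O(\log(2\kappa\Delta/\epsilon))$ cycles.

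Split them into groups according to $H/2<h_k\le H$, where $H=2^{-j}\Delta$. Apply Lemma 4 to each nonempty group, with $\eta^2=\mu H/6$ as allowed by (24). Then $X=6^{3/4}(\rho^2H/\mu^3)^{1/4}=O(1)$, so a group that meets $m$ cycles has $O(m\sqrt\kappa)$ iterations. The sum of the numbers $m$ is at most the number of cycles plus the number of groups, which is $O(\log(2\kappa\Delta/\epsilon))$. ∎

Finally we obtain a counterpart, without line search, of the theorem of Cohen [5].

**Theorem 9** Suppose that the Assumption holds, that the algorithm does not stop, and that $\{x_k\}$ has an accumulation point $x^*$ with $\nabla^2f(x^*)\succ0$. Then $x_k\to x^*$, and there are infinitely many restarts $k_0<k_1<\cdots$. There is a constant $C$, which may depend on $n$ and on the problem, such that for all large $j$
$$k_{j+1}-k_j\le n+1,\qquad \|x_{k_{j+1}}-x^*\|\le C\|x_{k_j}-x^*\|^{3/2}.$$
In particular, the convergence is R-superlinear.

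**Proof.** By Theorem 6 we have $\rho>0$, so $s_k\to0$ by (12) and (13). By Theorem 7, $\nabla f(x^*)=0$ and $f(x_k)\downarrow f(x^*)$.

Choose a ball about $x^*$ on which $\nabla^2f\succeq\mu I$ with $\mu>0$. For any small $r>0$, we have $f\ge f(x^*)+\mu r^2/8$ on the shell $r/2\le\|x-x^*\|\le r$. Late iterates can neither enter this shell nor step across it. Hence $x_k\to x^*$. Since $g_k\to0$, test (c) shows that every cycle is finite.

In the ball, the quantities $\|\nabla f(x)\|$, $\|x-x^*\|$ and $(f(x)-f(x^*))^{1/2}$ are comparable. As $f(x_k)$ decreases, there is $C_1\ge1$ with
$$\|g_j\|\le C_1\|g_i\|\qquad\text{for all large $i$ and all $j\ge i$.}\tag{25}$$

Take a late cycle, number its iterations from $0$, and put $\Gamma=C_1\|g_0\|$. By (25) and $g_k\to0$, the current value of $G$ is at least $\|g_0\|/C_1$. Lemma 5 applies to the iterations $k\le n$ of the cycle. For these, $\ell_k=O(\Gamma)$, test (a) fails and $L_k\le3L$. Since $A_k\succeq0$, (14) gives
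$$\|g_{k+1}\|^2\le3L\,\omega_{k+1}.\tag{26}$$

Suppose first that the cycle ends at an iteration $k<n$. Then (b) holds, so
$$\frac L{\rho^2\ell_k^4}\le T_k\le\sum_{i=1}^k\frac1{\omega_i}.$$
Hence $\omega_i=O(\Gamma^4)$ for some $i\le k$. By (26) and (25), $\|g_{k+1}\|=O(\Gamma^2)$.

Otherwise the cycle contains the iterations $0,\dots,n$. Consider the matrix
$$E_{ij}=\frac{g_{i+1}^Ts_j}{\omega_{i+1}},\qquad0\le i,j\le n.$$
It is singular, because $s_0,\dots,s_n$ are linearly dependent. Its diagonal entries equal $-1$. For $j>i$ we have $\|s_j\|\le C_1\|g_{i+1}\|/\mu$, so $E_{ij}=O(1)$ by (26). For $j<i$, Lemma 5 gives $E_{ij}=O(\theta)$, where
$$\theta=\Gamma^3\big/\min_{1\le i\le n+1}\omega_i.$$

Every term of $\det E$ other than the diagonal product contains an entry below the diagonal. If $\theta\le1$, it follows that $0=\det E=(-1)^{n+1}+O(\theta)$. So in all cases $\theta$ is bounded below by a positive constant. Thus $\omega_i=O(\Gamma^3)$ for some $i\le n+1$, and (26) and (25) give
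$$\|g_{n+1}\|=O(\|g_0\|^{3/2}).$$
For a late cycle this is at most $G/2$. Hence (c) holds, and the cycle has exactly $n+1$ iterations.

In both cases the asserted estimate follows, because $\|g_k\|$ and $\|x_k-x^*\|$ are comparable. Together with (25), it gives R-superlinear convergence of the whole sequence. ∎

## 4 Discussion

By (10), our step length is exactly (2) with $\delta=1$. In [6, 9], $Q_k/\delta$ must dominate the Lipschitz constant of the gradient in every direction. Here $Q_k$ only has to dominate the mean Hessian on the step, so the step can be long in directions of low curvature. The SR1 update of $Q_k$ is $Q_k-g_{k+1}g_{k+1}^T/\omega_{k+1}$. Replacing $Q_k$ in this expression by the larger matrix $M_k$ is the compression that keeps the method in the form (1).

The extra iteration in Theorem 6 cannot be removed. When $A=aI$, so that $\nu=1$, the value and gradient at $x_0$ do not determine $a$.

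Our Assumption asks for a Lipschitz constant of the Hessian, which [9] does not, and exact termination requires the input $\rho=0$. The next result shows that a method which never increases $f$ cannot avoid the latter restriction, and cannot obtain termination from a Lipschitz gradient alone.

**Proposition 10** Fix $L,\rho>0$ and $N\ge1$. Consider a deterministic method on $\mathbb R$ that starts from $x_0=1$ and chooses each iterate from the values and derivatives of $f$ at the earlier iterates. Suppose that it never increases $f$ when $f$ is smooth and coercive with $|f''|\le L$ and $|f'''|\le\rho$. Then, for all small $\mu>0$, it fails to reach the minimizer of $\mu x^2/2$ within $N$ iterations.

**Proof.** Take a smooth $\psi\ge0$ supported in $(-1/N,1/N)$, with $\psi(0)>0$, $|\psi''|\le L/2$ and $|\psi'''|\le\rho$. Let $\mu<\min\{L/2,2\psi(0)\}$.

If the method reaches $0$ within $N$ iterations, then some iterate $x_k$ lies at least $1/N$ to the left of all earlier ones. On $\tilde f(x)=\mu x^2/2+\psi(x-x_k)$ the method generates the same points $x_0,\dots,x_k$. But $\tilde f(x_k)\ge\psi(0)>\tilde f(x_0)$, a contradiction. ∎

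The methods of [6, 9] never increase a function whose gradient has the prescribed Lipschitz constant. Hence no admissible rule for $Q_k$ based on local information gives them quadratic termination.

The local order $3/2$ is lower than the order $2$ available with exact line search. Two cycles, however, give order $9/4$ for at most $2n+2$ gradients.

All our results assume exact arithmetic, and the $O(\epsilon^{-7/4})$ bound concerns the averaged point $z_k$. The effect of rounding errors, the adaptive estimation of $L$ and $\rho$, and the numerical performance of the method remain to be studied.
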